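\documentclass[10pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}

\title{A Two-Vector Proof of the Collapse Dichotomy in Causal Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention rollout in a deep causal Transformer can concentrate entirely on the
first token. Herasimchyk, Labryga, Prusina, and Laue proved that, under
boundedness assumptions, this happens exactly when the residual mixing
coefficients have infinite sum. We give a simpler, self-contained proof with the
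same hypotheses, bounds, and constant. Each column of the rollout stays between
multiples of two fixed vectors, a unit vector and a step vector. The induction
that shows this takes one line, and the two sides of the resulting inequality are
the two branches of the theorem. The only property of matrix products it uses is
that nonnegative matrices preserve inequalities between vectors. Replacing the
step by a ramp extends the dichotomy to sliding-window attention.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A causal Transformer treats positions unequally: every token can read the first
token, while the first token reads only itself. Attention rollout
\citep{abnar} measures how this asymmetry builds up with depth by multiplying one
stochastic matrix per layer.

Recent theory describes the limit of this product. Without residual connections,
\citet{wu} show that all mass ends on the first token. \citet[Theorem~5.5]{hlpl}
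give the attention branch of layer $t$ a weight $\lambda_t$ and obtain a
dichotomy. If $\sum_t\lambda_t<\infty$, every token keeps a positive share of its
own mass. If $\sum_t\lambda_t=\infty$, the rollout collapses at an explicit rate.

Their proof first bounds the attention weights from below and then treats the
branches by different methods. Retention uses the diagonal of a triangular
product and the convergence criterion for infinite products. Collapse uses
products of trailing submatrices and submultiplicativity of an induced norm.

We replace both arguments with one observation. Column $j$ of the rollout starts
as the unit vector $e_j$, which lies below the step vector
$h_j=e_j+\dots+e_n$. A layer keeps at least a known multiple of $e_j$ and at most
a known multiple of $h_j$. The column therefore stays between multiples of these
two vectors at every depth.

\medskip
\noindent The paper makes two contributions:
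\begin{itemize}
\item \textbf{One induction for both branches.}
We prove the full dichotomy from a single two-sided inequality that holds for
every schedule (Theorem~\ref{thm:main}). The complete proof, including the lower
bound on the attention weights, is Appendix~\ref{app:main}.

\item \textbf{The same argument for sliding windows.}
With a different upper vector, the induction applies when late tokens cannot
attend to the first token at all (Proposition~\ref{prop:window}). This extension
is not used in the main proof.
\end{itemize}

\section{Related work}
\label{sec:related}

\noindent\textbf{Collapse of causal rollout.}
The closest work is \citet{hlpl}. The model and the dichotomy are theirs, and
their Appendix~A.2 is the only earlier proof of the full statement that we know.
It builds on the attention-only theorem of \citet[Theorem~4.1]{wu}. We keep the
opening step of this line of work, which passes from bounded hidden states to a
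lower bound on softmax weights. Lemma~\ref{lem:floor} is a condensed form of
Lemma~5.4 of \citet{hlpl}, which we prove in full and do not claim as new.
\citet{chowdhury} computes the rollout exactly in the special case of uniform
attention and constant mixing.

\noindent\textbf{Contraction coefficients.}
\citet{biccari} bound rollout with $\lambda_t=\tfrac12$ through the Dobrushin
coefficient, and \citet{rola} determines when the layerwise estimate is an
equality. These bounds control the distance between rows. They do not supply the
retention bound or the position-dependent rates of the dichotomy.

\noindent\textbf{Comparison vectors.}
Iterating an inequality $Av\le cv$ or $Av\ge cv$ for a nonnegative matrix is
classical. It is the idea behind the Collatz--Wielandt bounds and subinvariance
in Perron--Frobenius theory \citep{seneta}, and behind drift conditions for Markov
chains \citep{meyn}. Using one vector for a whole family of matrices is standard
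for positive switched systems; see, for example, \citet{aleksandrov}. Our
contribution is to apply this device so that it yields both branches at once.
No theorem from this literature is needed.

\section{Notation and problem setup}
\label{sec:setup}

We work in the model of \citet[Section~5]{hlpl}.

\noindent\textbf{Tokens and attention.}
There are $n$ tokens, whose states after layer $t$ are the rows of
$X^{(t)}\in\mathbb R^{n\times d}$. Under the causal mask, key $j$ is
\emph{admissible} for query $i$ when $j\le i$. Row $i$ of the attention matrix
$A^{(t)}$ vanishes on inadmissible keys. On admissible keys it is the softmax of
$s^{(t)}_{ij}+b^{(t)}_{ij}$, where $b^{(t)}_{ij}$ is a positional bias and
\[
s^{(t)}_{ij}
=\bigl(X^{(t-1)}_{i,:}W_Q^{(t)}\bigr)\bigl(X^{(t-1)}_{j,:}W_K^{(t)}\bigr)^{\top}.
\]

\noindent\textbf{Residual dynamics and rollout.}
Given a schedule $\lambda_t\in[0,1]$, the states evolve by
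\[
X^{(t)}=(1-\lambda_t)X^{(t-1)}+\lambda_tA^{(t)}X^{(t-1)}W_V^{(t)}.
\]
The layer transition, the rollout, and the total mixing are
\[
R^{(t)}=(1-\lambda_t)I+\lambda_tA^{(t)},\qquad
P^{(T)}=R^{(T)}\cdots R^{(1)},\qquad
\tau_T=\sum_{t=1}^T\lambda_t,
\]
with $P^{(0)}=I$ and $\tau_0=0$. The matrices $A^{(t)}$, $R^{(t)}$, and $P^{(T)}$
are nonnegative and their rows sum to one.

\noindent\textbf{Vectors and order.}
We write $e_j$ for the $j$th unit column vector and put $h_j=e_j+\dots+e_n$.
Inequalities between vectors are coordinatewise. Thus $x\le y$ implies $Rx\le Ry$
whenever $R$ has nonnegative entries.

\section{Infinite-depth dynamics: two vectors}
\label{sec:infinite}

The hypotheses are Assumptions~5.1--5.3 of \citet{hlpl}, together with their bound
on the input. For matrices, $\|\cdot\|_2$ denotes the operator norm.

\begin{assumption}[Queries, keys, and input]
\label{ass:qk}
A constant $C>0$ bounds $\|X^{(0)}\|_2$ and all of the norms $\|W_Q^{(t)}\|_2$ and
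$\|W_K^{(t)}\|_2$. (For any given input, the first bound can be arranged by
enlarging $C$.)
\end{assumption}

\begin{assumption}[Values]
\label{ass:v}
With $C_t=\|W_V^{(t)}\|_2$, the sum $S=\sum_{t\ge1}\lambda_t\max(0,C_t-1)$ is
finite.
\end{assumption}

\begin{assumption}[Positional biases]
\label{ass:b}
A constant $B$ bounds $|b^{(t)}_{ij}-b^{(t)}_{ik}|$ in every layer, whenever $j$
and $k$ are admissible for $i$.
\end{assumption}

Throughout, we use the constants of the original proof,
\[
M=2C^4\exp(2S)+B,\qquad \eps=\exp(-M)/n .
\]

\begin{lemma}[Attention floor]
\label{lem:floor}
Under Assumptions~\ref{ass:qk}--\ref{ass:b}, every admissible entry of every
$A^{(t)}$ is at least $\eps$.
\end{lemma}

\begin{theorem}[Collapse dichotomy of Herasimchyk et al., in two-sided form]
\label{thm:main}
Assume the causal mask and Assumptions~\ref{ass:qk}--\ref{ass:b}, and put
$\pi_T=\prod_{t=1}^T\bigl(1-(1-\eps)\lambda_t\bigr)$. For every token $j$ and every
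depth $T\ge0$,
\begin{equation}
\label{eq:main}
\pi_T\,e_j\;\le\;P^{(T)}e_j\;\le\;\exp\bigl(-(j-1)\eps\tau_T\bigr)\,h_j .
\end{equation}
In particular, the following hold for every token $i$.
\begin{enumerate}
\item[(i)] \textbf{Retention.} If $\tau_\infty<\infty$, then
\[
\liminf_{T\to\infty}P^{(T)}_{ii}
\;\ge\;\prod_{t=1}^\infty\bigl(1-(1-\eps)\lambda_t\bigr)
\;\ge\;\eps^{\tau_\infty}\;>\;0,
\]
so no row $i>1$ collapses onto the first token.

\item[(ii)] \textbf{Collapse.} For $1<j\le i$ and all $T$, we have
$P^{(T)}_{ij}\le\exp\bigl(-(j-1)\eps\tau_T\bigr)$. If $\tau_\infty=\infty$, then
$P^{(T)}_{ij}\to0$ for every $j>1$, and $P^{(T)}_{i1}\to1$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Discussion.}
Parts (i) and (ii) contain every assertion of Theorem~5.5 of \citet{hlpl}, and
(i) adds the closed-form bound $\eps^{\tau_\infty}$. Summability of the schedule
plays no role in proving \eqref{eq:main}. It only decides which side is
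informative in the limit.

\noindent\textbf{Multi-head extension.}
After Lemma~\ref{lem:floor}, the proof uses only that the kernels are causal and
stochastic, with admissible entries at least $\eps$. Averaging preserves these
properties, so the conclusions hold for an average of heads that each have them.

\noindent\textbf{Sliding-window extension.}
The upper vector can be adapted to the mask. Taking the ramp
$(0,1,\dots,n-1)^\top$ gives the following.

\begin{proposition}[Dichotomy for sliding windows]
\label{prop:window}
Let $2\le w\le n$, and let $j$ be admissible for $i$ when $i-w<j\le i$. Under
Assumptions~\ref{ass:qk}--\ref{ass:b}, Theorem~\ref{thm:main}(i) remains valid,
and for all $i$ and $T$,
\[
1-P^{(T)}_{i1}\;\le\;(i-1)\exp(-\gamma\tau_T),
\qquad
\gamma=\frac{\exp(-M)}{2}\cdot\frac{w-1}{n-1}.
\]
Hence the rollout collapses onto the first token if and only if
$\tau_\infty=\infty$.
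\end{proposition}

For attention-only rollout, sliding-window collapse is due to
\citet[Theorem~4.2]{wu}, whose rate involves a constant smaller than one raised to
the power $\lceil(n-1)/(w-1)\rceil$. The rate $\gamma$ is linear in
$(w-1)/(n-1)$.

\section{Discussion and limitations}
\label{sec:discussion}

\noindent\textbf{What is simplified.}
The original proof is already elementary, and we use the same estimates for a
single layer. The saving lies in passing from one layer to arbitrary depth, where
one induction replaces two separate arguments (Table~\ref{tab:comparison}). We
never take a submatrix or a norm of the rollout. We also need no prior fact about
triangular products, since triangularity of $P^{(T)}$ is part of
\eqref{eq:main}.

The change of method matters for windows. When $w<n$, the block of $R^{(t)}$ on
$\{2,\dots,n\}$ has a row of sum one, so the original layerwise norm estimate
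gives no decay for it. The comparison argument still applies.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs after the attention floor.}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
Conclusion & \citet{hlpl} & This paper\\
\midrule
Lower bound on $P^{(T)}_{ii}$ & diagonals of triangular products
  & left side of \eqref{eq:induction}\\[2pt]
Upper bound on $P^{(T)}_{ij}$ & products of trailing submatrices,
  & right side of \eqref{eq:induction}\\
 & induced $\infty$-norm, submultiplicativity & \\[2pt]
Positivity in the limit & criterion for infinite products
  & $1-\lambda+\lambda\eps\ge\eps^\lambda$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{What is retained.}
The bound on the hidden states is the only place where Assumption~\ref{ass:v}
enters. Every proof must use that assumption somewhere, because collapse can fail
without it (Appendix~\ref{app:example}).

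\noindent\textbf{Scope.}
The results concern the rollout model at a fixed sequence length, without MLP
blocks or layer normalization. The constants are worst-case, and $M$ may depend on
$n$ through the input and the positional biases.

\section{Conclusion}

Each column of a causal residual rollout lies between a multiple of a unit vector
and a multiple of a step vector. The lower multiple stays bounded away from zero
when total mixing is finite. The upper multiple tends to zero, for every column
but the first, when total mixing is infinite. These two facts are the collapse
dichotomy.

\subsection*{AI use statement}
The text and proofs were written by an AI system. No result depends on computation
or experiment.

\clearpage
\appendix

\section*{Appendix overview}
Appendix~\ref{app:main} is the entire proof of the dichotomy.\\
Appendix~\ref{app:additional} treats sliding windows and shows that the value
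assumption cannot be dropped.

\section{Proof of the main result}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
Let $r_t$ be the largest Euclidean norm of a row of $X^{(t)}$, so $r_0\le C$. The
rows of $A^{(t)}X^{(t-1)}$ are convex combinations of the rows of $X^{(t-1)}$, and
therefore
\[
r_t\le(1-\lambda_t+\lambda_tC_t)\,r_{t-1}
\le\exp\bigl(\lambda_t(C_t-1)\bigr)\,r_{t-1}.
\]
Thus $r_t\le C\exp(S)$ for all $t$, and Cauchy--Schwarz gives
$|s^{(t)}_{ij}|\le C^4\exp(2S)$. Admissible logits in one row then differ by at
most $M$. Each admissible weight is consequently at least $\exp(-M)$ times the
largest weight in its row, which is at least $1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $j$ and put $q=\exp(-(j-1)\eps)$. The floor gives $A^{(t)}e_j\ge\eps e_j$. It
also gives $A^{(t)}h_j\le(1-(j-1)\eps)h_j$: a row $i<j$ puts no weight on the keys
$j,\dots,n$, and a row $i\ge j$ spends at least $\eps$ on each of the $j-1$ keys
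before them. Mixing with the identity,
\begin{equation}
\label{eq:layer}
R^{(t)}e_j\ge\bigl(1-(1-\eps)\lambda_t\bigr)e_j,
\qquad
R^{(t)}h_j\le\bigl(1-(j-1)\eps\lambda_t\bigr)h_j\le q^{\lambda_t}h_j .
\end{equation}
At $T=0$, \eqref{eq:main} reads $e_j\le e_j\le h_j$. If it holds at depth $T-1$,
multiply it by the nonnegative matrix $R^{(T)}$ and apply \eqref{eq:layer} at both
ends:
\begin{equation}
\label{eq:induction}
\pi_Te_j\;\le\;\pi_{T-1}R^{(T)}e_j\;\le\;P^{(T)}e_j
\;\le\;q^{\tau_{T-1}}R^{(T)}h_j\;\le\;q^{\tau_T}h_j .
\end{equation}
This proves \eqref{eq:main}.

The left side gives $P^{(T)}_{ii}\ge\pi_T$. By the weighted AM--GM inequality,
each factor $1-\lambda_t+\lambda_t\eps$ of $\pi_T$ lies in $[\eps^{\lambda_t},1]$.
So $\pi_T$ is nonincreasing and at least $\eps^{\tau_T}$, which proves (i). The
right side gives $P^{(T)}_{ij}\le\exp(-(j-1)\eps\tau_T)$. This tends to zero for
$j>1$ when $\tau_\infty=\infty$, and each row sums to one, which proves (ii).
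\end{proof}

\section{Additional results}
\label{app:additional}

\subsection{Sliding windows}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Row $i$ has $m=\min(i,w)$ admissible keys, so its largest weight is at least
$1/m$. The proof of Lemma~\ref{lem:floor} therefore bounds each admissible weight
below by $\exp(-M)/m\ge\eps$. The diagonal is admissible, so the left side of
\eqref{eq:induction} and part (i) are unchanged.

For the upper bound let $v_i=i-1$. Then
\[
v_i-(A^{(t)}v)_i=\sum_kA^{(t)}_{ik}(i-k)
\ge\frac{\exp(-M)}{m}\sum_{\ell=0}^{m-1}\ell
=\exp(-M)\,\frac{m-1}{2}\ge\gamma v_i,
\]
because $\min(i-1,w-1)\ge(i-1)(w-1)/(n-1)$. Hence
$R^{(t)}v\le(1-\gamma\lambda_t)v\le\exp(-\gamma\lambda_t)v$. Induction as in
\eqref{eq:induction} gives $P^{(T)}v\le\exp(-\gamma\tau_T)v$. Since $h_2\le v$,
\[
1-P^{(T)}_{i1}=(P^{(T)}h_2)_i\le(P^{(T)}v)_i\le(i-1)\exp(-\gamma\tau_T).\qedhere
\]
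\end{proof}

\subsection{Why the value assumption is needed}
\label{app:example}

\citet[Appendix~D.4]{hlpl} give a prescribed sequence of two-token kernels that
avoids collapse because its off-diagonal weights are summable. The dynamics can
generate such a sequence when Assumption~\ref{ass:v} is dropped.

Take $n=2$, $d=1$, and $X^{(0)}=(0,1)^\top$. In every layer let $W_Q=W_K=1$,
$W_V=4$, $b=0$, and $\lambda_t=1$. Assumptions~\ref{ass:qk} and~\ref{ass:b} hold,
and $\tau_\infty=\infty$. The first state remains zero. The second satisfies
\[
x_t=4a_tx_{t-1},\qquad
a_t:=A^{(t)}_{22}=\frac1{1+\exp(-x_{t-1}^2)}\ge\frac12,
\]
so $x_t\ge2^t$. Using $1/(1+u)\ge\exp(-u)$ for $u\ge0$, we obtain for every $T$
\[
P^{(T)}_{22}=\prod_{t=1}^Ta_t
\ge\exp\Bigl(-\sum_{t=0}^\infty\exp(-4^t)\Bigr)>0 .
\]
The rollout therefore does not collapse, although total mixing is infinite.

\end{document}
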